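\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}\allowdisplaybreaks
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Alg}{AsySBCDVR-LA}

\begin{document}

\title{Accelerated Asynchronous Stochastic Block Coordinate Descent\\ with Optimal Dependence on the Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lock-free parallel methods compute gradients at stale and inconsistent points. We study the cost of this staleness for minimizing an average of $l$ smooth convex functions plus a convex function that is separable over $k$ blocks. For this problem, Gu, Huo and Huang (2016) gave non-accelerated rates for a lock-free block coordinate method with variance reduction (AsySBCDVR). We introduce a variant with momentum and look-ahead (\Alg). Under optimal strong convexity, with condition number $\kappa\ge1$ and delay $\tau$, it needs $O\big((kl+k\sqrt{l\kappa}+\tau\sqrt{\kappa})\log(1/\epsilon)\big)$ partial gradients. Under general convexity, its error after $t$ iterations is $O(1/t^2)$. The delay enters additively, so linear speedup holds up to $\tau=k\sqrt l$. For ill-conditioned problems, this exceeds the best earlier threshold for accelerated lock-free finite-sum methods by a factor $\sqrt l$, already for one block and no regularizer. We also prove a lower bound for zero-respecting methods. It matches the complexity up to an absolute constant when $\kappa\ge l\ge k$ and $\epsilon$ is small.
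\end{abstract}

\noindent\textbf{Keywords:} asynchronous optimization, block coordinate descent, variance reduction, acceleration, lower bound

\section{Introduction}
Large learning problems are usually solved by sampling. Variance reduced methods sample the data \citep{JZ13,XZ14}, and coordinate descent methods sample the variables. Both families have accelerated versions \citep{AZ18,LS13,FR15}, and so does their combination \citep{Shen17}. The analyses of these methods require every gradient to be evaluated at the current iterate.

Lock-free implementations \citep{Recht11,Mania17,Leblond18} give up this requirement. A thread reads the shared memory while others write to it, and it may miss up to $\tau$ recent updates. A method has \emph{linear speedup} as long as its total work stays within a constant factor of its work at $\tau=0$. The main question is how large $\tau$ may be.

Several answers are known. In describing them we write $l$ for the number of samples, $k$ for the number of blocks and $\kappa$ for the condition number, and we omit the factor $\log(1/\epsilon)$. Without acceleration, \citet{LW15} proved linear speedup of proximal coordinate descent for $\tau$ up to order $k^{1/4}$. \citet{CCT21} raised this to $k^{1/2}$ in a more adversarial model, and \citet{Ped17} treated proximal SAGA on sparse data. With acceleration, \citet{HFY19} and \citet{CT18} analyzed coordinate descent on smooth objectives. \citet{FHL18} obtained the complexity $l+\tau\sqrt{l\kappa}$ for composite finite sums with consistent reads. \citet{ZSC21} obtained $l+\sqrt{(1+\sqrt{\delta}\tau)l\kappa}$ for smooth finite sums with inconsistent reads, where $\delta\le1$ measures sparsity, and they left the proximal case open. \citet{NT25} accelerated the decay of the residual in asynchronous fixed-point iterations. Most recently, \citet{DREAM26} reached $\tau\sqrt\kappa$ up to logarithms for one smooth function with exact gradients, a fixed delay and sufficiently large $\kappa$. In the accelerated finite-sum bounds above, a function of $\tau$ multiplies the leading term $\sqrt{l\kappa}$.

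We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^n}F(x)=f(x)+g(x),\qquad f(x)=\frac1l\sum_{i=1}^l f_i(x),\qquad g(x)=\sum_{j=1}^k g_j(x_{\G_j}).
\end{equation}
Here $\G_1,\dots,\G_k$ partition the coordinates, each $f_i$ is smooth and convex, and each $g_j$ is proper, closed and convex. We measure work by the number of \emph{partial gradients} $\nabla_{\G_j}f_i$ evaluated. \citet{GHH16} proposed the lock-free method AsySBCDVR for \eqref{eq:problem}. Their main theorem gives the rate $O(1/t)$ under general convexity. Under optimal strong convexity it gives a linear rate, which corresponds to at best $kl+k\kappa$ partial gradients. The steplength allowed by their conditions decays exponentially in $\tau/\sqrt k$.

We improve both rates with a new method, \Alg. It keeps the gradient estimator, the block proximal step and the two loops of AsySBCDVR, and it changes the point at which gradients are evaluated. Our results are as follows.
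\begin{enumerate}
\item With inconsistent reads and any delay bound $\tau$, the method has the rate $O(1/t^2)$ under general convexity. Under optimal strong convexity its complexity is $kl+k\sqrt{l\kappa}+\tau\sqrt\kappa$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). It therefore has linear speedup for $\tau\le k\sqrt l$.
\item For $\kappa\ge l\ge k$ and small $\epsilon$, no zero-respecting method is better by more than a constant factor (Theorem~\ref{thm:lower}). This remains true when the block Lipschitz constant is $k$ times smaller than the global one. Hence the gains of coordinate sampling and data sampling cannot be multiplied in the worst case.
\end{enumerate}
The same number of partial gradients is attained by mini-batch Katyusha \citep{AZ18} if all threads synchronize after every $O(k+\tau)$ of them. Such rounds can also be imitated by discarding stale gradients \citep{TR23}. Our upper bound shows that neither device is needed: every stale gradient is applied, and the threads meet only to compute full gradients.

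Several ingredients come from earlier work. The pull towards the snapshot is the negative momentum of \citet{AZ18}, and the doubling of the inner loop is from \citet{AY16}. The treatment of $g$ through convex combinations follows \citet{FR15}. A gradient at a wrong point is viewed as a lower model, as in \citet{DGN14}. Extrapolating a stale read is the momentum compensation of \citet{FHL18}, and \citet{DREAM26} extrapolate by about twice the delay, as we do. \citet{Def24} observed that querying between an average and its base sequence produces extra negative Bregman terms. Our main addition is to extrapolate along a short moving average of the proximal iterates, and to use this average as a second comparison point. This controls inconsistent reads without multiplying the variance by $\tau$.

Section~\ref{sec:prelim} states the assumptions on $F$, and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:analysis} proves the convergence rates, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:conclusion} concludes.

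\section{Preliminaries}\label{sec:prelim}
Our assumptions on the objective are those of \citet{GHH16}, except that their restricted Lipschitz constant is not needed.

\medskip\noindent\textbf{Optimal Strong Convexity:}\ \ We write $F^*$ for the optimal value of \eqref{eq:problem}, $\mathcal S$ for the set of minimizers and $\mathcal P_{\mathcal S}$ for the Euclidean projection onto $\mathcal S$.

\begin{assumption}\label{as:exist}
Problem \eqref{eq:problem} has a minimizer.
\end{assumption}

\begin{assumption}[Optimal strong convexity]\label{as:osc}
There is $\mu>0$ such that $F(x)-F^*\ge\frac\mu2\|x-\mathcal P_{\mathcal S}(x)\|^2$ for all $x$.
\end{assumption}

Assumption~\ref{as:osc} is used only for the linear rate.

\medskip\noindent\textbf{Lipschitz Smoothness:}\ \ We use three positive constants.

\begin{assumption}[Lipschitz smoothness]\label{as:smooth}
Each $\nabla f_i$ is $L_{nor}$-Lipschitz, and $\nabla f$ is $L$-Lipschitz. For all $i$ and $x$, and every $\Delta$ supported on one block,
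\begin{equation}\label{eq:block}
f_i(x+\Delta)\le f_i(x)+\langle\nabla f_i(x),\Delta\rangle+\frac{L_{\max}}2\|\Delta\|^2 .
\end{equation}
\end{assumption}

By convexity, the smallest such constants satisfy
\begin{equation}\label{eq:relations}
L_{\max}\le L_{nor}\le kL_{\max},\qquad L_{nor}/l\le L\le L_{nor}.
\end{equation}
We assume \eqref{eq:relations} throughout. One may always take $L=L_{nor}$. The condition number is $\kappa=L_{nor}/\mu$.

We will use two standard facts \citep{Nes04}. If $\varphi$ is convex with an $M$-Lipschitz gradient, then
\begin{equation}\label{eq:coco}
\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le2M\big(\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle\big).
\end{equation}
If $z^+=\prox_{\alpha g}(z-\alpha v)$, where $\prox_{\alpha g}(u)=\arg\min_x\{\alpha g(x)+\frac12\|x-u\|^2\}$, then for all $x\in\dom g$,
\begin{equation}\label{eq:prox}
\langle v,z^+-x\rangle+g(z^+)-g(x)\le\frac1{2\alpha}\big(\|z-x\|^2-\|z^+-x\|^2-\|z^+-z\|^2\big).
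\end{equation}

\section{Algorithm}\label{sec:alg}
\Alg{} has two loops. The $s$-th outer loop computes the full gradient at a snapshot $x^s$. The threads then perform inner iterations without waiting for each other.

\medskip\noindent\textbf{Parameters:}\ \ A mini-batch consists of $b$ independent uniform indices, and we set $L_v=L_{nor}/b$. One may instead use all $l$ samples in every iteration, and then we set $L_v=0$. Given an integer delay bound $\tau\ge0$, let
\begin{equation}\label{eq:w}
w=\Big\lceil\max\Big\{1,\ \min\big\{\sqrt{\tau(k+\tau)},\ \tau\sqrt{kL_{\max}/L}\big\}\Big\}\Big\rceil .
\end{equation}
By \eqref{eq:relations}, $\tau\le w\le k+\tau$. Choose integers $m\ge t_0\ge4(k+w)$, and set
\begin{equation}\label{eq:Q}
Q=k^2L_{\max}+kmL_v+w(k+w)L,\qquad \gamma=\frac{k}{900\,Q}.
\end{equation}
The inner iterations are numbered $t=t_0,t_0+1,\dots$ across all outer loops, and iteration $t$ has the weight $a_t=2t+1$. Outer loop $s$ contains the iterations $t_s\le t<t_{s+1}$, where $t_{s+1}=t_s+\min\{t_s,m\}$.

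\medskip\noindent\textbf{Shared state:}\ \ The state consists of a proximal iterate $z_t$, its moving average $\bar z_t$ and a weighted sum $X_t$. Initially $z_{t_0}=\bar z_{t_0}=x^0\in\dom g$ and $X_{t_0}=t_0^2x^0$. Iteration $t$ changes one block of $z_t$. With $\Delta_t=z_{t+1}-z_t$, the other two vectors follow
\begin{equation}\label{eq:state}
\bar z_{t+1}=\bar z_t+\frac1w(z_{t+1}-\bar z_t),\qquad X_{t+1}=X_t+a_t\zeta_t,\qquad \zeta_t=2(z_t+k\Delta_t)-\bar z_t .
\end{equation}
The snapshot is $x^s=X_{t_s}/t_s^2$. In outer loop $s$, the \emph{forecast} for time $T$ from the state at time $d$, where $T\ge d\ge t_s$, is
\begin{equation}\label{eq:forecast}
y_{T,d}=\frac{X_d+(T^2-d^2)\bar z_d+(A_T-T^2)x^s}{A_T},
\end{equation}
where
\begin{equation}\label{eq:A}
A_T=\frac{t_s^2}2+(1+\beta_s)(T^2-t_s^2),\qquad \beta_s=\frac{t_s^2}{2(t_{s+1}^2-t_s^2)} .
\end{equation}
We suppress the dependence of $A_T$ and $y_{T,d}$ on $s$. Note that $A_T\ge T^2/2$, $A_{t_s}=t_s^2/2$ and $A_{t_{s+1}}=t_{s+1}^2$.

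Although \eqref{eq:state} changes every coordinate, an iteration has to write only one block. Suppose a coordinate is not selected between the times $d$ and $d'$. In that coordinate $z$ is constant, and with $\omega=1-1/w$,
\begin{equation}\label{eq:lazy}
\bar z_{d'}=z_d+\omega^{d'-d}(\bar z_d-z_d),\qquad X_{d'}=X_d+(d'^2-d^2)z_d-(\bar z_d-z_d)\sum_{u=d}^{d'-1}(2u+1)\omega^{u-d}.
\end{equation}
The sum has a closed form. So each coordinate keeps a record of its three values and a time stamp, and this record can be advanced in $O(1)$ operations. A shared counter holds the current time. Each thread repeats three steps.
\begin{enumerate}
\item \textbf{Read:} Read the counter, obtaining $c$, and set $T=c+2w$. Then read the records one by one. A record older than $c$ is advanced locally to time $c$ by \eqref{eq:lazy}. Apply \eqref{eq:forecast} in each coordinate, using the time $d\ge c$ of its record. Call the resulting vector $\widehat y_t$. The thread does not need to know the number $t$ that its update will receive.
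\item \textbf{Compute:} Draw a mini-batch $\B_t$ and a uniform block $j=j(t)$. Evaluate block $\G_j$ of
\begin{equation}\label{eq:v}
\widehat v_t=\frac1{|\B_t|}\sum_{i\in\B_t}\big(\nabla f_i(\widehat y_t)-\nabla f_i(x^s)\big)+\nabla f(x^s).
\end{equation}
\item \textbf{Update:} Set
\begin{equation}\label{eq:z}
(z_{t+1})_{\G_j}=\prox_{\gamma a_tg_j}\big((z_t-\gamma a_t\widehat v_t)_{\G_j}\big).
\end{equation}
Bring the records of $\G_j$ to time $t+1$ by \eqref{eq:lazy} and \eqref{eq:state}, and increase the counter.
\end{enumerate}
Algorithm~\ref{alg} summarizes the method.

\begin{algorithm}[ht]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{AsySBCDVR with Look-Ahead (\Alg)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x^0\in\dom g$, the number $S$ of outer loops, and $w,t_0,m,\gamma$ as in \eqref{eq:w}--\eqref{eq:Q}.
\ENSURE $x^S$.
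\STATE Set $z=\bar z=x^0$ and $X=t_0^2x^0$. Set the counter to $t_0$.
\FOR{$s=0,\dots,S-1$}
\STATE Compute $\nabla f(x^s)$ in parallel.
\FOR{$t=t_s,\dots,t_{s+1}-1$, shared asynchronously among the threads,}
\STATE Read the counter and the records, and form $\widehat y_t$ by \eqref{eq:forecast}.
\STATE Draw $\B_t$ and $j(t)$, and evaluate $(\widehat v_t)_{\G_{j(t)}}$ by \eqref{eq:v}.
\STATE Update block $\G_{j(t)}$ by \eqref{eq:z} and \eqref{eq:state}.
\ENDFOR
\STATE $x^{s+1}\leftarrow X_{t_{s+1}}/t_{s+1}^2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Different coordinates of $\widehat y_t$ may come from different times, even inside one block. Let $c(t)\in[t_s,t]$ be the counter value read by iteration $t$. Put $T=T(t)=c(t)+2w$ and $K(t)=\{c(t),\dots,t-1\}$. Then
\begin{equation}\label{eq:read}
y_{T,t}=\widehat y_t+\sum_{u\in K(t)}B_{t,u}\,(y_{T,u+1}-y_{T,u}),
\end{equation}
where each $B_{t,u}$ is a diagonal matrix with entries in $\{0,1\}$. This is the reading model of \citet{GHH16}, applied to the forecasts. The analysis allows arbitrary such matrices, subject to the next two assumptions.

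\begin{assumption}[Bound of delay]\label{as:delay}
Every iteration satisfies $t-c(t)\le\tau$.
\end{assumption}

\begin{assumption}[Fresh samples]\label{as:fresh}
Let $\mathcal F_t$ be generated by all iterations before $t$, together with $c(t)$ and the matrices $B_{t,u}$. Given $\mathcal F_t$, the draws $\B_t$ and $j(t)$ are independent and have their stated distributions.
\end{assumption}

Assumption~\ref{as:fresh} is implicit in \citet{LW15} and \citet{GHH16}. It lets the reading pattern depend adversarially on the whole past. As in those papers, the update \eqref{eq:z} acts on the current value of its block. Beyond their model, the implementation above needs the counter, and it needs the record of a single coordinate to be read as a unit.

\begin{remark}\label{rem:log}
In a real system the delays may depend on the samples \citep{Mania17,CCT21}. The following implementation satisfies our model exactly even then. A thread first takes a ticket $t$ and sets $c(t)=\max\{t_s,t-\tau\}$. It advances a private copy of the state to time $c(t)$ by replaying a shared log. It then uses $\widehat y_t=y_{T,c(t)}$, and posts $j(t)$ and $(\widehat v_t)_{\G_{j(t)}}$ in slot $t$ of the log. No thread waits within an outer loop, provided that slot $u$ is filled before ticket $u+\tau+1$ is issued. The iterates are functions of the samples alone, so Assumption~\ref{as:fresh} holds for every such schedule. The price is that each thread repeats every block proximal step. No gradient is recomputed.
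\end{remark}

\section{Convergence Analysis}\label{sec:analysis}
This section proves the two convergence rates (Theorem~\ref{thm:main}). Assumptions~\ref{as:exist}, \ref{as:smooth}, \ref{as:delay} and \ref{as:fresh} are in force throughout. We fix $x^*=\mathcal P_{\mathcal S}(x^0)$ and write $\E_t=\E[\,\cdot\mid\mathcal F_t]$. Every $z_t$ lies in $\dom g$ and takes finitely many values, so all expectations are finite. We need the following objects.

\begin{enumerate}
\item \textbf{$x_t$ and $y_t$:} In outer loop $s$, let $x_t=y_{t,t}$ for $t_s\le t\le t_{s+1}$, and let $y_t=y_{T(t),t}$. Then $x_{t_s}=x^s$ and $x_{t_{s+1}}=x^{s+1}$. Moreover,
\begin{equation}\label{eq:x}
A_{t+1}x_{t+1}=A_tx_t+a_t\zeta_t+\beta_sa_tx^s,\qquad A_{t+1}=A_t+a_t+\beta_sa_t .
\end{equation}
Since $\tau\le w$, we have $w\le T(t)-t\le2w$.

\item \textbf{$z_t^+$:} Let $z_t^+=\prox_{\gamma a_tg}(z_t-\gamma a_t\widehat v_t)$ be the result of updating all blocks. For every function $\varphi$ that is a sum of functions of single blocks,
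\begin{equation}\label{eq:sep}
k\,\E_{j(t)}\big[\varphi(z_{t+1})-\varphi(z_t)\big]=\varphi(z_t^+)-\varphi(z_t).
\end{equation}
In particular, $k\,\E_{j(t)}\Delta_t=z_t^+-z_t$ and $k\,\E_{j(t)}\|\Delta_t\|^2=\|z_t^+-z_t\|^2$.

\item \textbf{$r_t$, $e_t$ and $V_t$:} Let $r_t=z_t-\bar z_t$, $e_t=z_{t+1}-\bar z_t$ and $V_t=\|z_t-x^*\|^2+\|r_t\|^2$. Then $r_{t_0}=0$, and
\begin{equation}\label{eq:re}
r_{t+1}=\Big(1-\frac1w\Big)e_t,\qquad \zeta_t-\bar z_t=2(r_t+k\Delta_t)=2e_t+2(k-1)\Delta_t .
\end{equation}

\item \textbf{$\phi_t$ and $h_t$:} Let $\phi_t(x)=f(\widehat y_t)+\langle\nabla f(\widehat y_t),x-\widehat y_t\rangle$ and $h_t=f-\phi_t$. The function $h_t$ is convex and nonnegative, and it vanishes at $\widehat y_t$ together with its gradient. It has an $L$-Lipschitz gradient and satisfies \eqref{eq:block}. By \eqref{eq:coco}, $\|\nabla h_t\|^2\le2Lh_t$.

\item \textbf{$\bar g_t$ and $G_t$:} These numbers obey the recursions \eqref{eq:state} with $g(z_t)$ in place of $z_t$. That is, $\bar g_{t_0}=g(x^0)$, $G_{t_0}=t_0^2g(x^0)$, $\bar g_{t+1}=\bar g_t+(g(z_{t+1})-\bar g_t)/w$, and
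\[
G_{t+1}=G_t+a_t\big(2g(z_t)+2k(g(z_{t+1})-g(z_t))-\bar g_t\big).
\]
\end{enumerate}

Because $\phi_t$ is affine, \eqref{eq:x} gives the identity
\begin{equation}\label{eq:split}
A_{t+1}f(x_{t+1})-A_tf(x_t)=a_t\phi_t(\zeta_t)+\beta_sa_t\phi_t(x^s)+\big[A_{t+1}h_t(x_{t+1})-A_th_t(x_t)\big].
\end{equation}
Lemma~\ref{lem:convex} shows that $G_t$ bounds the regularizer. Lemma~\ref{lem:prox} bounds the affine terms of \eqref{eq:split}. Lemma~\ref{lem:ahead} bounds the bracket in terms of the reading error $h_t(y_t)$, and Lemma~\ref{lem:delay} bounds this error.

\begin{lemma}\label{lem:convex}
For every $t\ge t_0$, we have $g(\bar z_t)\le\bar g_t$ and $t^2g(X_t/t^2)\le G_t$.
\end{lemma}
\begin{proof}
Regard $\bar z_t$ and $X_t$ as formal linear combinations of $z_{t_0},\dots,z_t$. Their coefficients sum to $1$ and $t^2$, respectively. The numbers $\bar g_t$ and $G_t$ are the same combinations of the values $g(z_u)$. By Jensen's inequality, it suffices to show that all coefficients are nonnegative.

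This is clear for $\bar z_t$. For $X_t$, define $W_t=X_t-2(k-1)a_tz_t-\frac32wa_t\bar z_t$. From \eqref{eq:state} and $a_{t+1}=a_t+2$,
\[
W_{t+1}-W_t=\Big(\frac{a_t}2-4k+1\Big)z_{t+1}+\Big(\frac{a_t}2-3(w-1)\Big)\bar z_t .
\]
Both coefficients are nonnegative because $a_t/2>t_0\ge4(k+w)$. Also,
\[
W_{t_0}=\Big(t_0^2-\big(2k-2+\tfrac32w\big)(2t_0+1)\Big)z_{t_0},
\]
and this coefficient is nonnegative because $2k-2+\frac32w\le t_0/2-2$. Hence $W_t$ has nonnegative coefficients, and so does $X_t$.
\end{proof}

\begin{lemma}\label{lem:prox}
For every iteration $t$ of outer loop $s$,
\begin{multline*}
\E_t\big[a_t\phi_t(\zeta_t)+\beta_sa_t\phi_t(x^s)+G_{t+1}-G_t\big]\\
\le a_tF^*+\beta_sa_tf(x^s)+450\,Q\,\E_t\Big[V_t-V_{t+1}-\|\Delta_t\|^2-\frac1w\|e_t\|^2\Big].
\end{multline*}
\end{lemma}
\begin{proof}
Let $\Psi=\phi_t+g$, $\alpha=\gamma a_t$ and $\xi=\widehat v_t-\nabla f(\widehat y_t)$. Then $\E_t\xi=0$. For a sampled mini-batch, \eqref{eq:coco} gives
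\[
\E_t\|\xi\|^2\le\frac1{bl}\sum_{i=1}^l\|\nabla f_i(\widehat y_t)-\nabla f_i(x^s)\|^2\le2L_vh_t(x^s).
\]
When all samples are used, $\xi=0$, so $\E_t\|\xi\|^2\le2L_vh_t(x^s)$ holds as well.

Let $x\in\dom g$ be $\mathcal F_t$-measurable. We have $\E_t\langle\xi,z_t-x\rangle=0$ and
\[
-\langle\xi,z_t^+-z_t\rangle\le\alpha\|\xi\|^2+\frac1{4\alpha}\|z_t^+-z_t\|^2 .
\]
Combining these facts with \eqref{eq:prox}, and then applying \eqref{eq:sep} to the squared norms, we obtain
\begin{equation}\label{eq:compare}
a_t\E_t\big[\Psi(z_t^+)-\Psi(x)\big]\le\frac k{2\gamma}\E_t\Big[\|z_t-x\|^2-\|z_{t+1}-x\|^2-\frac12\|\Delta_t\|^2\Big]+2\gamma a_t^2L_vh_t(x^s).
\end{equation}
On the other hand, \eqref{eq:sep}, Lemma~\ref{lem:convex} and $\Psi(x^*)\le F^*$ give
\begin{align*}
\E_{j(t)}\Big[\phi_t(\zeta_t)+\frac{G_{t+1}-G_t}{a_t}\Big]&=2\Psi(z_t^+)-\phi_t(\bar z_t)-\bar g_t\\
&\le F^*+\big[\Psi(z_t^+)-\Psi(x^*)\big]+\big[\Psi(z_t^+)-\Psi(\bar z_t)\big].
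\end{align*}
Apply \eqref{eq:compare} with $x=x^*$ and with $x=\bar z_t$. In the second case, \eqref{eq:re} bounds the difference of the distances:
\[
\|r_t\|^2-\|e_t\|^2\le\|r_t\|^2-\|r_{t+1}\|^2-\frac1w\|e_t\|^2 .
\]
Since $k/(2\gamma)=450Q$, it follows that
\[
\E_t\big[a_t\phi_t(\zeta_t)+G_{t+1}-G_t\big]\le a_tF^*+450Q\,\E_t\Big[V_t-V_{t+1}-\|\Delta_t\|^2-\frac{\|e_t\|^2}w\Big]+4\gamma a_t^2L_vh_t(x^s).
\]
Finally, $t_{s+1}\le2t_s$ and $t_{s+1}-t_s\le m$ imply $a_t\le4t_s$ and $\beta_s\ge t_s/(6m)$. By \eqref{eq:Q}, $\gamma L_v\le1/(900m)$. Hence $4\gamma a_tL_v\le\beta_s$, and the last term is at most $\beta_sa_t(f(x^s)-\phi_t(x^s))$.
\end{proof}

The next lemma shows the purpose of the look-ahead: the reading error is charged with the small factor $2/w$.

\begin{lemma}\label{lem:ahead}
For every iteration $t$, with $T=T(t)$,
\[
\E_t\big[A_{t+1}h_t(x_{t+1})\big]-A_th_t(x_t)\le\frac2wA_Th_t(y_t)+160Lw\|r_t\|^2+\big(160Lwk+16k^2L_{\max}\big)\E_t\|\Delta_t\|^2 .
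\]
\end{lemma}
\begin{proof}
Let $x^\circ=y_{t+1,t}$ and $\lambda=a_t/(T^2-t^2)$. From $1\le w\le T-t\le2w$ and $t\ge4w$ we get
\[
\frac2{5w}\le\lambda\le\frac1w .
\]
Both $A_u$ and $A_uy_{u,t}$ are affine functions of $u^2$, and $(t+1)^2=(1-\lambda)t^2+\lambda T^2$. Therefore
\[
A_{t+1}x^\circ=(1-\lambda)A_tx_t+\lambda A_Ty_t,\qquad A_{t+1}=(1-\lambda)A_t+\lambda A_T .
\]
Since $h_t$ is convex and nonnegative,
\begin{equation}\label{eq:segment}
(1+\lambda)A_{t+1}h_t(x^\circ)\le(1-\lambda^2)A_th_t(x_t)+(1+\lambda)\lambda A_Th_t(y_t)\le A_th_t(x_t)+\frac2wA_Th_t(y_t).
\end{equation}

Put $\eta=2a_t/A_{t+1}$ and $x'=x^\circ+\eta r_t$. By \eqref{eq:forecast} and \eqref{eq:re}, $x_{t+1}=x'+\eta k\Delta_t$. We apply \eqref{eq:block} and then convexity:
\begin{align*}
\E_{j(t)}h_t(x_{t+1})&\le h_t(x')+\eta\langle\nabla h_t(x'),z_t^+-z_t\rangle+\tfrac12L_{\max}\eta^2k^2\,\E_{j(t)}\|\Delta_t\|^2\\
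&\le h_t(x^\circ+p)+\tfrac12L_{\max}\eta^2k^2\,\E_{j(t)}\|\Delta_t\|^2,
\end{align*}
where $p=\eta(r_t+z_t^+-z_t)$. Smoothness, Young's inequality and $\|\nabla h_t\|^2\le2Lh_t$ give
\[
h_t(x^\circ+p)\le h_t(x^\circ)+\frac\lambda{2L}\|\nabla h_t(x^\circ)\|^2+\frac L2\Big(\frac1\lambda+1\Big)\|p\|^2\le(1+\lambda)h_t(x^\circ)+\frac52Lw\|p\|^2 .
\]
Moreover, $\|p\|^2\le2\eta^2(\|r_t\|^2+k\,\E_{j(t)}\|\Delta_t\|^2)$. Since $A_{t+1}\ge(t+1)^2/2$, we have $A_{t+1}\eta^2\le32$. Multiplying by $A_{t+1}$, averaging over $\B_t$ and using \eqref{eq:segment} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:delay}
With all sums taken over the iterations of one outer loop,
\[
\sum_t\E\big[A_{T(t)}h_t(y_t)\big]\le128Lw^2\sum_t\E\|e_t\|^2+64Lkw^2\sum_t\E\|\Delta_t\|^2 .
\]
\end{lemma}
\begin{proof}
If $\tau=0$, then $y_t=\widehat y_t$ and the left side is zero. Let $\tau\ge1$, fix $t$ and put $T=T(t)$. For $u\in K(t)$, equations \eqref{eq:state}, \eqref{eq:forecast} and \eqref{eq:re} give
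\begin{align*}
A_T(y_{T,u+1}-y_{T,u})&=a_u(\zeta_u-\bar z_u)+\big(T^2-(u+1)^2\big)(\bar z_{u+1}-\bar z_u)\\
&=\Big(2a_u+\frac{T^2-(u+1)^2}w\Big)e_u+2(k-1)a_u\Delta_u .
\end{align*}
Here $0\le T-u-1\le2w$ and $a_u\le2T$. So the two coefficients lie in $[0,8T]$ and $[0,4kT]$.

Let $I=\{\max\{t_s,t-\tau\},\dots,t-1\}$. This set is deterministic, contains $K(t)$ and has at most $\tau$ elements. Write $|\cdot|$ for the coordinatewise absolute value. By \eqref{eq:read},
\[
y_t-\widehat y_t=p+q,\qquad q=\sum_{u\in I}q_u,\qquad |p|\le\frac{8T}{A_T}\sum_{u\in I}|e_u|,\qquad |q_u|\le\frac{4kT}{A_T}|\Delta_u| .
\]
By convexity, $h_t(y_t)\le\frac12h_t(\widehat y_t+2p)+\frac12h_t(\widehat y_t+2q)$. Since $T^2/A_T\le2$, the first term satisfies
\begin{equation}\label{eq:p}
\tfrac12A_Th_t(\widehat y_t+2p)\le LA_T\|p\|^2\le128L\tau\sum_{u\in I}\|e_u\|^2 .
\end{equation}

We bound the second term in two ways. First, each $q_u$ is supported on one block. So convexity and \eqref{eq:block} give
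\begin{equation}\label{eq:q1}
\tfrac12A_Th_t(\widehat y_t+2q)\le\frac{A_T}{2\tau}\sum_{u\in I}h_t(\widehat y_t+2\tau q_u)\le32k^2\tau L_{\max}\sum_{u\in I}\|\Delta_u\|^2 .
\end{equation}
Second, write $|\Delta_u|=\frac1k|z_u^+-z_u|+M_u$. Given $\mathcal F_u$ and $\B_u$, the vector $M_u$ has mean zero. Hence the $M_u$ are orthogonal in expectation, and $\E\|M_u\|^2\le\E\|\Delta_u\|^2$. Also, $\E\|\frac1k(z_u^+-z_u)\|^2=\frac1k\E\|\Delta_u\|^2$. Therefore
\[
\E\Big\|\sum_{u\in I}|\Delta_u|\Big\|^2\le2\Big(1+\frac\tau k\Big)\sum_{u\in I}\E\|\Delta_u\|^2,
\]
which yields
\begin{equation}\label{eq:q2}
\E\big[\tfrac12A_Th_t(\widehat y_t+2q)\big]\le\E\big[LA_T\|q\|^2\big]\le64Lk(k+\tau)\sum_{u\in I}\E\|\Delta_u\|^2 .
\end{equation}

Now sum over $t$. Each $u$ belongs to at most $\tau$ of the sets $I$. The claim follows from \eqref{eq:p}--\eqref{eq:q2}, because $\tau\le w$ and, by \eqref{eq:w},
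\[
\tau\min\big\{32k^2\tau L_{\max},\ 64Lk(k+\tau)\big\}\le64Lkw^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:exist}, \ref{as:smooth}, \ref{as:delay} and \ref{as:fresh} hold. Choose the parameters by \eqref{eq:w}--\eqref{eq:Q}, with $m\ge t_0\ge4(k+w)$. Then for every $S\ge0$,
\begin{equation}\label{eq:sublinear}
\E F(x^S)-F^*\le\frac{t_0^2\,\big(F(x^0)-F^*\big)+450\,Q\,\|x^0-\mathcal P_{\mathcal S}(x^0)\|^2}{t_S^2}.
\end{equation}
Suppose also that Assumption~\ref{as:osc} holds. Take $t_0=m$ and $S=\lceil1+\frac{60}m\sqrt{Q/\mu}\,\rceil$, and restart the algorithm repeatedly from its output. Each run has at most $2m+60\sqrt{Q/\mu}$ inner iterations, and the output $x^{(\nu)}$ of the $\nu$-th run satisfies
\begin{equation}\label{eq:linear}
\E F(x^{(\nu)})-F^*\le4^{-\nu}\big(F(x^0)-F^*\big).
\end{equation}
\end{theorem}
\begin{proof}
Add $G_{t+1}-G_t$ to \eqref{eq:split}, take expectations and sum over outer loop $s$. The left side telescopes to
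\[
\E\big[t_{s+1}^2f(x^{s+1})-\tfrac12t_s^2f(x^s)+G_{t_{s+1}}-G_{t_s}\big].
\]
On the right side we apply Lemmas~\ref{lem:prox}, \ref{lem:ahead} and \ref{lem:delay}. We also use $\sum_ta_t=t_{s+1}^2-t_s^2$ and $\beta_s\sum_ta_t=t_s^2/2$. With
\[
\Phi_s=\E\big[t_s^2(f(x^s)-F^*)+G_{t_s}+450QV_{t_s}\big],
\]
the result is
\begin{align*}
\Phi_{s+1}-\Phi_s\le{}&160Lw\sum_t\E\|r_t\|^2+\Big(256Lw-\frac{450Q}w\Big)\sum_t\E\|e_t\|^2\\
&+\big(288Lwk+16k^2L_{\max}-450Q\big)\sum_t\E\|\Delta_t\|^2 .
\end{align*}
Now sum over $s=0,\dots,S-1$. Since $r_{t_0}=0$ and $\|r_{t+1}\|\le\|e_t\|$, the total of $\|r_t\|^2$ is at most the total of $\|e_t\|^2$. By \eqref{eq:Q},
\[
416Lw^2\le450Q,\qquad 288Lwk+16k^2L_{\max}\le450Q .
\]
Therefore $\Phi_S\le\Phi_0=t_0^2(F(x^0)-F^*)+450Q\|x^0-x^*\|^2$. Lemma~\ref{lem:convex} gives $\Phi_S\ge t_S^2(\E F(x^S)-F^*)$, which proves \eqref{eq:sublinear}.

For the second claim, $t_0=m$ gives $t_S=(S+1)m\ge2m+60\sqrt{Q/\mu}$. Hence $t_S^2\ge4(m^2+900Q/\mu)$. By Assumption~\ref{as:osc}, the numerator in \eqref{eq:sublinear} is at most $(m^2+900Q/\mu)(F(x^0)-F^*)$. So, conditionally on its starting point, each run reduces the expected gap by a factor of at least $4$. It has $Sm\le2m+60\sqrt{Q/\mu}$ inner iterations.
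\end{proof}

\begin{corollary}\label{cor:main}
Under the assumptions of the first part of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:osc}, an expected gap of $\epsilon(F(x^0)-F^*)$, where $\epsilon\le1/2$, is reached with
\begin{equation}\label{eq:complexity}
O\bigg(\Big(kl+\tau+k\sqrt{\frac{lL_{nor}}\mu}+\tau\sqrt{\frac L\mu}\,\Big)\log\frac1\epsilon\bigg)
\end{equation}
partial gradients.
\item[(ii)] From a point at distance $R$ from $\mathcal S$, an expected gap of $\epsilon$ is reached with
\[
O\Big(kl\log(2l)+\big(k\sqrt{lL_{nor}}+\tau\sqrt L\big)\frac R{\sqrt\epsilon}\Big)
\]
partial gradients.
\item[(iii)] Let $l=1$ and $\Lambda=L/L_{\max}$. If $\tau\le\max\{k/\Lambda^2,\sqrt{k/\Lambda}\}$, then \eqref{eq:complexity} can be replaced by $O\big(k(1+\sqrt{L_{\max}/\mu})\log(1/\epsilon)\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
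For (i) and (ii), take $b=1$ and $m=8(kl+\tau)$, which is at least $4(k+w)$. By \eqref{eq:relations},
\[
2k\tau L_{nor}\le k^2lL_{nor}+\tau^2L_{nor}/l\le k^2lL_{nor}+\tau^2L .
\]
Together with $w\le k+\tau$, this gives $Q\le17(k^2lL_{nor}+\tau^2L)$. A full gradient costs $kl\le m$ partial gradients, and an inner iteration costs two. Thus (i) follows from \eqref{eq:linear}.

For (ii), first take one proximal gradient step of length $1/L$, and call the result $x^0$. By \eqref{eq:prox} and smoothness, $F(x^0)-F^*\le LR^2/2$, and $x^0$ is within distance $R$ of $\mathcal S$. With $t_0=4(k+w)$, the numerator in \eqref{eq:sublinear} is $O\big((k^2lL_{nor}+\tau^2L)R^2\big)$. Stop at the first $S$ for which the bound is at most $\epsilon$. Since $t_{s+1}\le2t_s$, the number of inner iterations is within the second term of the claim. Since $m/t_0\le2l$, at most $\lceil\log_2(2l)\rceil$ outer loops are shorter than $m$. In every other outer loop, the full gradient costs less than the inner iterations.

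For (iii), take $L_v=0$ and $m=t_0=4(k+w)$. Here $1\le\Lambda\le k$, and \eqref{eq:w} gives $w\le3k/\Lambda$. Hence $m=O(k)$ and $Q=O(k^2L_{\max})$.
\end{proof}

\begin{remark}
By (i) and (ii), linear speedup holds for $\tau\le k\sqrt{lL_{nor}/L}$, which is at least $k\sqrt l$. To compare with \citet{ZSC21}, let $k=1$ and $\kappa\ge l$, and suppose that each coordinate appears in at most $\delta l$ of the $f_i$. Then one can take $L=\delta L_{nor}$. Our threshold becomes $\sqrt{l/\delta}$, whereas theirs is $1/\sqrt\delta$. This comparison counts gradients: their updates are sparse, while ours write a whole block.

Part (iii) gives the accelerated coordinate descent rate with a nonsmooth $g$. For equal block constants, \citet{HFY19} require $g=0$ and $\tau=O(\sqrt k\,\Lambda^{-3/4}\kappa^{-1/4})$.
\end{remark}

\section{Lower Bound}\label{sec:lower}
We now show that Corollary~\ref{cor:main} is optimal for a broad class of methods. We use the zero-respecting model of \citet{CDHS20}, with the delayed answers of \citet{ASS20}.

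\begin{definition}\label{def:method}
A method starts at $0$ and makes calls $t=1,\dots,N$. Call $t$ selects $i_t$, $j_t$ and a point $y_t$, and its answer is $\nabla_{\G_{j_t}}f_{i_t}(y_t)$. The output is a point $y_{N+1}$. A coordinate is \emph{discovered} at the first call whose answer is nonzero in it. The method is \emph{zero-respecting with delay $\tau$} if each $y_t$, for $t\le N+1$, is supported on the coordinates discovered at calls $1,\dots,t-\tau-1$.
\end{definition}

The selections may be random and adaptive, and they may even use knowledge of the instance. Waiting counts as a call. For $g=\frac\mu2\|x\|^2$, \Alg{} with the schedule of Remark~\ref{rem:log} is such a method, once $\tau$ idle calls are inserted after each full gradient and after each inner loop. This changes its cost by at most a constant factor.

\begin{theorem}\label{thm:lower}
Let $k,l,N\ge1$ and $\tau\ge0$ be integers, let $\mu>0$, and let $L_{\max},L_{nor},L$ satisfy \eqref{eq:relations}. Define
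\[
\bar L=\min\{L_{nor},\,lL_{\max}\},\qquad Q_*=\max\{k^2l\bar L,\ (\tau+1)^2L\}.
\]
There is an instance of \eqref{eq:problem} that satisfies Assumption~\ref{as:smooth}, with convex quadratic $f_i$, $g=\frac\mu2\|x\|^2$ and minimizer $x^*\ne0$, on which every output $x$ of a zero-respecting method with delay $\tau$ and $N$ calls satisfies
\begin{equation}\label{eq:lower}
\|x-x^*\|^2\ge\frac18\exp\Big(-250N\sqrt{\mu/Q_*}\Big)\|x^*\|^2 .
\end{equation}
\end{theorem}

The proof uses one instance for each term of $Q_*$. The first is Nesterov's chain \citep{Nes04}, used as in \citet{ASS20} and spread over the blocks. For the second, the usual approach would be independent chains \citep{LZ18,WS16}. With one chain for each pair $(i,j)$, it gives only $L_{\max}$ in place of $\bar L$. We replace the chains by trees.

\begin{proof}
In both instances the coordinates are arranged in levels $1,\dots,D$, where $D=2r$ and $r$ is chosen below. For a constant $\sigma>0$, let $\rho\in(0,1)$ solve $\sigma(1-\rho)^2=\mu\rho$. Then
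\[
\ln(1/\rho)\le\rho^{-1/2}-\rho^{1/2}=\sqrt{\mu/\sigma}.
\]
We will verify two properties.
\begin{enumerate}
\item[(a)] The minimizer is constant on each level, and its squared norm on level $d$ is proportional to $\rho^{2d}$.
\item[(b)] On each level $d\ge r$, the output vanishes in at least a quarter of the coordinates.
\end{enumerate}
Together they imply
\begin{equation}\label{eq:tail}
\frac{\|x-x^*\|^2}{\|x^*\|^2}\ge\frac14\cdot\frac{\sum_{d=r}^{2r}\rho^{2d}}{\sum_{d=1}^{2r}\rho^{2d}}\ge\frac18\rho^{2(r-1)}\ge\frac18\exp\Big(-2(r-1)\sqrt{\mu/\sigma}\Big).
\end{equation}

\medskip\noindent\emph{Case 1: $Q_*=(\tau+1)^2L$.} Let $\sigma=L/4$ and $r=\lfloor N/(\tau+1)\rfloor+1$. Level $d$ has one coordinate $x_{d,j}$ in each block $j$. Put $\xi_0=1$ and $\xi_d=k^{-1/2}\sum_jx_{d,j}$. For every $i$, let
\[
f_i(x)=\frac\sigma2\Big[\sum_{d=0}^{D-1}(\xi_d-\xi_{d+1})^2+(1-\rho)\xi_D^2\Big].
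\]
The Hessian has norm at most $4\sigma=L\le L_{nor}$. Its restriction to one block has norm at most $L/k\le L_{\max}$. At the point $x_{d,j}=\rho^d/\sqrt k$, the partial derivatives of $F$ equal $k^{-1/2}\rho^{d-1}(\mu\rho-\sigma(1-\rho)^2)=0$. This proves (a).

An answer can be nonzero on a level $d\ge2$ only if the query is nonzero on some level at least $d-1$. By induction, no coordinate of level $d$ or higher is discovered before call $(d-1)(\tau+1)+1$. The output can therefore be nonzero on level $d$ only if $d(\tau+1)\le N$. This proves (b). Since $2(r-1)\sqrt{\mu/\sigma}\le4N\sqrt{\mu/Q_*}$, inequality \eqref{eq:tail} gives \eqref{eq:lower}.

\medskip\noindent\emph{Case 2: $Q_*=k^2l\bar L$.} Let
\[
q=\lfloor\bar L/L_{\max}\rfloor,\qquad C=L_{\max}/4,\qquad \sigma=qC/l,\qquad r=\lfloor16\mathrm{e}N/(kl)\rfloor+1 .
\]
Then $1\le q\le\min\{k,l\}$ and $\sigma\ge\bar L/(8l)$. Choose $\lfloor l/q\rfloor$ disjoint groups $I$ of $q$ samples, and $\lfloor k/q\rfloor$ disjoint groups $J$ of $q$ blocks. There are $P\ge kl/(4q^2)$ pairs $(I,J)$.

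For each pair, take the tree of all words $v$ of length $|v|\le D$ over the alphabet $I\times J$. We write $v(i,j)$ for the word $v$ followed by the letter $(i,j)$. This word is a coordinate of level $|v|+1$, and it belongs to block $j$. The empty word carries the constant value $1$. For $i\in I$, define
\[
f_i(x)=\frac C2\sum_J\bigg[\sum_{|v|<D}\Big(x_v-\sum_{j\in J}x_{v(i,j)}\Big)^2+(1-\rho)\sum_{|v|=D}x_v^2\bigg],
\]
where $v$ ranges over the tree of $(I,J)$. Each remaining sample has $f_i=0$. Each remaining block has one coordinate, on which $f$ does not depend.

\emph{Smoothness.} In a direction $u$, the Hessian form of $f_i$ is at most
\[
2C\sum_J\bigg[\sum_{|v|\ge1}u_v^2+\sum_{|v|<D}\Big(\sum_{j\in J}u_{v(i,j)}\Big)^2\bigg].
\]
By the Cauchy--Schwarz inequality, this is at most $4qC\|u\|^2\le L_{nor}\|u\|^2$. If $u$ is supported on one block, each sum over $j$ has at most one nonzero term. The bound is then $4C\|u\|^2=L_{\max}\|u\|^2$. When the bounds are added over $i$, each coordinate occurs in the first sum for $q$ samples, and in the second sum for one sample. So the Hessian of $f$ has norm at most $4qC/l\le L_{nor}/l\le L$.

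\emph{Property (a).} Put $x_v=(\rho/q)^{|v|}$, and set the remaining coordinates to zero. For $|v|=d$ with $1\le d\le D$,
\[
\frac{\partial f}{\partial x_v}=\frac Cl\Big[q(1-\rho)\frac{\rho^d}{q^d}-(1-\rho)\frac{\rho^{d-1}}{q^{d-1}}\Big]=-\frac{\sigma(1-\rho)^2}\rho\,x_v=-\mu x_v .
\]
So this point is the minimizer. Level $d$ has $Pq^{2d}$ coordinates, and hence squared norm $P\rho^{2d}$.

\emph{Property (b).} We claim that a word $v'=v(i,j)$ can be discovered only at a call with $(i_t,j_t)=(i,j)$, and only after $v$ if $v$ is nonempty. We use induction on the calls. Suppose $v'$ is discovered at call $t$, so that $j_t=j$. By the induction hypothesis, no child of $v'$ was discovered earlier. Hence $y=y_t$ vanishes at $v'$ and at its children. The derivative of $f_{i_t}$ with respect to $x_{v'}$ is then zero if $i_t\ne i$. If $i_t=i$, it equals
\[
-C\Big(y_v-\sum_{j'\in J}y_{v(i,j')}\Big).
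\]
For this to be nonzero, $v$ must be empty, or $v$ or a child of $v$ must have been discovered earlier. In the last case $v$ was discovered earlier as well. This proves the claim.

Consequently, each discovered word of the tree $(I,J)$ is a subsequence of the $N_{I,J}$ calls whose indices lie in $I\times J$. The alphabets of the trees are disjoint. So at least half of the trees satisfy
\[
N_{I,J}\le\frac{2N}P\le\frac{8q^2N}{kl}\le\frac{q^2r}{2\mathrm e}.
\]
In such a tree, the number of discovered words of length $r$ is at most
\[
\binom{N_{I,J}}r\le\Big(\frac{\mathrm eN_{I,J}}r\Big)^r\le\frac12q^{2r}.
\]
All descendants of an undiscovered word are undiscovered, and (b) follows. Finally,
\[
2(r-1)\sqrt{\mu/\sigma}\le32\mathrm e\sqrt8\,N\sqrt{\mu/Q_*}\le250N\sqrt{\mu/Q_*},
\]
so \eqref{eq:tail} gives \eqref{eq:lower}.
\end{proof}

\begin{corollary}\label{cor:optimal}
Suppose $L_{nor}\le lL_{\max}$, which always holds when $l\ge k$. Among zero-respecting methods with delay $\tau$, and in the worst case over the dimension, the following hold.
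\begin{enumerate}
\item[(i)] If $L_{nor}\ge l\mu$ and $\epsilon\le\big(\frac{\mu}{8(L+\mu)}\big)^2$, then \eqref{eq:complexity} is optimal up to an absolute constant.
\item[(ii)] The bound of Corollary~\ref{cor:main}(ii) is optimal up to an absolute constant and the additive term $kl\log(2l)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Here $\bar L=L_{nor}$. On the instance of Theorem~\ref{thm:lower},
\[
F(x)-F^*\ge\frac\mu2\|x-x^*\|^2,\qquad F(0)-F^*\le\frac{L+\mu}2\|x^*\|^2 .
\]
In case (i), relative accuracy $\epsilon$ therefore requires $\exp(-250N\sqrt{\mu/Q_*})\le\sqrt\epsilon$. This means $N\ge\frac1{500}\sqrt{Q_*/\mu}\,\ln(1/\epsilon)$. Since $L\ge L_{nor}/l\ge\mu$, each of the four terms in \eqref{eq:complexity} is at most $\sqrt{Q_*/\mu}$.

For (ii), apply Theorem~\ref{thm:lower} with $\mu=Q_*/(250N)^2$. Rescale the constant $1$ in the construction so that $\|x^*\|=R$. Then $F(x)-F^*\ge Q_*R^2/(16\mathrm e(250N)^2)$. So accuracy $\epsilon$ requires $N=\Omega(R\sqrt{Q_*/\epsilon})$.
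\end{proof}

\section{Conclusion}\label{sec:conclusion}
We introduced \Alg, an accelerated lock-free block coordinate method for composite finite sums. It replaces the $O(1/t)$ rate of AsySBCDVR by $O(1/t^2)$, and the term $k\kappa$ in its complexity by $k\sqrt{l\kappa}$. A delay $\tau$ adds only $\tau\sqrt\kappa$, so linear speedup holds up to $\tau=k\sqrt l$. For $\kappa\ge l\ge k$ and high accuracy, the complexity is optimal among zero-respecting methods. We have not determined the optimal dependence on the delay when $L_{nor}>lL_{\max}$, which can occur only with fewer samples than blocks. Extending the lower bound to arbitrary randomized methods also remains open.

\end{document}
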